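# Prior-Free Justifications for the Bayesian Empirical Likelihood: Existence and Impossibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semiparametric Bayesian analysis of a moment restriction model starts from a formulation, which indexes the model by a finite-dimensional parameter and a nuisance parameter. We call a formulation prior-free if, for every nuisance prior, the posterior of the parameter of interest is asymptotically equivalent to the Bayesian empirical likelihood (BEL) posterior at every strongly identified distribution in the Kullback–Leibler support. This study determines when such a formulation exists in a dominated model with $p$ parameters and $l$ bounded, smooth moment functions. If $p=1$, one always exists. For any $p$, one exists after $r-l-1$ auxiliary parameters are added, provided that the moment functions, over all parameter values, span a space of finite dimension $r$. Neither result requires an entropy bound, a contraction rate, or an invariance property of the prior. If $p\ge2$ and the moment functions are analytic in the parameter and nondegenerate, this number is exact. In every smooth and identified formulation with fewer auxiliary parameters, some Kullback–Leibler prior makes the posterior converge arbitrarily slowly. Under the same conditions, no finite number suffices when $r=\infty$.

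Keywords: Bayesian empirical likelihood; Bernstein–von Mises theorem; Least favorable model; Parameter orthogonality

## 1 Introduction

A model defined by $\mathbb E[m_\theta(X)]=0$ has no parametric likelihood. The Bayesian empirical likelihood (BEL) of Owen (2001) and Lazar (2003) inserts the empirical likelihood (EL) into the Bayes formula instead. Its attraction is that the researcher need not state beliefs about the distribution of $X$. The strongest justification for this shortcut would be that such beliefs do not matter: every Bayesian who has not ruled out the truth should arrive at the BEL posterior.

Existing justifications are weaker. Grendár and Judge (2009) related the EL estimator to a Bayesian point estimator through large deviations. Schennach (2005) derived a related likelihood from a special limit of priors. Kitamura and Otsu (2011), Shin (2015), Florens and Simoni (2021), and Li et al. (2026) worked with particular Dirichlet or Gaussian process constructions. General semiparametric Bernstein–von Mises (BvM) theorems involve contraction, entropy, or prior stability conditions that must be checked for the prior at hand (Bickel and Kleijn 2012; Castillo and Rousseau 2015; Rosa 2026). Natural priors can violate their conclusion (Rivoirard and Rousseau 2012; Ritov et al. 2014).

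Sueishi (2024) suggested that the formulation of the model could do the work. He indexed the model by $\theta$ and an unrestricted distribution $\eta$, which is projected onto the moment restrictions, and obtained equivalence with the BEL without specifying a contraction rate. His assumptions, however, tie the nuisance space to the unknown truth $P$. They exclude the distributions $(1+\lambda'm_{\theta_0})P$, $\lambda\neq0$, and his Assumption 6.3 (i) requires $\theta_0$ to maximize the limiting log likelihood for every $\eta$. This leaves open whether some formulation, chosen without knowledge of $P$, makes the nuisance prior irrelevant.

This study answers that question for dominated models with bounded, smooth moment functions and a strongly identified truth. We call a formulation prior-free if Kullback–Leibler (KL) support, the classical condition for weak consistency, already implies equivalence with the BEL in total variation. We allow $\theta$ to be accompanied by $d$ auxiliary parameters, which also receive a continuous prior density. Let $d^*$ be the smallest $d$ for which a smooth, identified, prior-free formulation exists. Let $r$ be the dimension of the linear span of the components of all $m_\theta$. Our main result is

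$$
d^*=\begin{cases}0&\text{if }p=1,\\ r-l-1&\text{if }p\ge2.\end{cases}\tag{1.1}
$$

The lower bound in the second line assumes that $m_\theta$ is analytic in $\theta$ and satisfies a nondegeneracy condition.

The upper bounds come from two explicit formulations. They cover nonlinear and overidentified models with a scalar parameter, and linear instrumental variable models of any dimension. To our knowledge, they give the first efficient BvM theorems for these models that ask nothing of the nuisance prior beyond KL support.

The lower bound concerns more than efficiency. With fewer than $d^*$ auxiliary parameters, at a topologically generic truth, some KL prior produces a posterior that converges more slowly than any prescribed rate. For continuous and bounded data, a regression with an intercept and one slope needs exactly two auxiliary parameters. A consumption Euler equation with two parameters cannot be handled with finitely many.

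Several ingredients have a history. Cox and Reid (1987) observed that an orthogonal nuisance parameter can be constructed for a scalar parameter of interest, while a vector parameter faces an integrability condition. Lancaster (2002) used orthogonality for Bayesian inference in panels. Submodels that are least favorable at each of their points were introduced for targeted estimation by van der Laan and Gruber (2016). Yang et al. (2015) and Ray and van der Vaart (2020) adapted priors to a least favorable direction. Our contributions are the equivalence of this geometry with a BvM theorem for all KL priors, the global constructions, and the exact size of the obstruction in (1.1).

Section 2 defines formulations, and Section 3 explains the argument informally. Sections 4 and 5 construct prior-free formulations. Section 6 gives the lower bound. Section 7 concludes. The proofs are in the Appendix.

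## 2 Model

Let $X_1,\dots,X_n$ be independent draws from $P$ on a countably generated space $(\mathcal X,\mathcal A)$, with empirical distribution $\mathbb P_n$. Fix a probability measure $\xi$. Let $\mathcal D$ be the set of probability measures equivalent to $\xi$, with the total variation topology, and let $L_\infty=L_\infty(\xi)$. We write $Qf=\int f\,dQ$ and $K(P,Q)=P\log(dP/dQ)$. Smooth maps into $L_\infty$ are taken in versions that are smooth for each $x$.

For $m_\theta:\mathcal X\to\mathbb R^l$, let $\mathcal Q_\theta=\{Q\in\mathcal D:Qm_\theta=0\}$. For $Q\in\mathcal Q_\theta$, define $G_Q=Q\nabla m_\theta$, $\Omega_Q=Q[m_\theta m_\theta']$, and

$$
\dot\ell_Q=-G_Q'\Omega_Q^{-1}m_\theta,\qquad I_Q=G_Q'\Omega_Q^{-1}G_Q .
$$

These are the efficient score and the efficient information. We call $Q\in\mathcal Q_\theta$ *regular* if $G_Q$ has rank $p$ and $\inf_{\|\vartheta-\theta\|\ge\delta}\|Qm_\vartheta\|>0$ for all $\delta>0$. Its parameter is then denoted by $\theta(Q)$. Let $\mathcal R$ be the set of regular distributions.

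**Assumption 2.1**

*(i) $\Theta\subset\mathbb R^p$ is bounded, open, and convex. The map $\theta\mapsto m_\theta\in L_\infty^l$ is continuously differentiable with a bounded derivative.*

*(ii) $\xi(\lambda'm_\theta>0)>0$ for all $\theta\in\Theta$ and $\lambda\ne0$.*

*(iii) $\mathcal R$ is nonempty.*

Sueishi (2024) also assumes bounded moment functions. Condition (ii) places zero in the interior of the convex hull of the support of $m_\theta(X)$. It makes every $\Omega_Q$ positive definite.

Let $\Lambda_n(\theta)=\sup_\lambda\sum_i\log(1+\lambda'm_\theta(X_i))$. The BEL posterior $\Pi_n^{EL}$ has density proportional to $e^{-\Lambda_n(\theta)}\pi_\Theta(\theta)$, where $\pi_\Theta$ is a fixed continuous and positive prior density. For $P\in\mathcal R$ and $\theta_0=\theta(P)$, Theorem 5.1 of Sueishi (2024) gives

$$
\sup_B\left|\Pi_n^{EL}(\sqrt n(\theta-\theta_0)\in B)-N_{\Delta_n,I_P^{-1}}(B)\right|\xrightarrow{P}0,\qquad \Delta_n=\sqrt n\,I_P^{-1}\mathbb P_n\dot\ell_P .\tag{2.1}
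$$

See also Chernozhukov and Hong (2003). The conditions for (2.1) are checked in the Appendix.

**Definition 2.1**

*A formulation with $d\ge0$ auxiliary parameters consists of a $(p+d)$-dimensional $C^1$ manifold $\mathcal T$, a $C^1$ map $\theta:\mathcal T\to\Theta$, a measurable space $H$, and distributions $P_{\omega,\eta}\in\mathcal Q_{\theta(\omega)}$ for $(\omega,\eta)\in\mathcal T\times H$. Their densities $p_{\omega,\eta}$ are jointly measurable, and the following hold.*

*(i) Every regular distribution equals some $P_{\omega,\eta}$.*

*(ii) For all $\omega_0$ and $\eta$, the map $\omega\mapsto\log(p_{\omega,\eta}/p_{\omega_0,\eta})\in L_\infty$ is $C^1$ near $\omega_0$. Its derivative in local coordinates is the score $s_{\omega,\eta}$.*

*(iii) If $Q=P_{\omega_0,\eta}$ is regular, then $Q[s_{\omega_0,\eta}s_{\omega_0,\eta}']$ is nonsingular. Moreover, for each neighborhood $\mathcal N$ of $\omega_0$, some bounded vector-valued $f$ satisfies $\inf_{\omega\notin\mathcal N}\|P_{\omega,\eta}f-Qf\|>0$.*

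Condition (i) prevents the formulation from shrinking the model. Conditions (ii) and (iii) say that fixing $\eta$ leaves a smooth and identified parametric model. No continuity in $\eta$ is required, and $\eta$ need not be identified. When $\mathcal T=\Theta$, condition (iii) is automatic, by Lemma A.1 and the identity

$$
Q[m_\theta s_{\theta,\eta}']=-G_Q,\qquad Q=P_{\theta,\eta}.\tag{2.2}
$$

This identity follows by differentiating $P_{\theta,\eta}m_\theta=0$.

A prior is a product $\pi\times\Pi_H$ of probability measures, where $\pi$ has a continuous positive density in local coordinates and $\Pi_H$ is arbitrary. Its posterior is denoted by $\Pi_n$. The truth is in the KL support if

$$
(\pi\times\Pi_H)\{(\omega,\eta):K(P,P_{\omega,\eta})<\epsilon\}>0\quad\text{for all }\epsilon>0.\tag{2.3}
$$

**Definition 2.2**

*A formulation is prior-free if, for every prior and every $P\in\mathcal R$ satisfying (2.3),*

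$$
\sup_B\left|\Pi_n(\theta\in B)-\Pi_n^{EL}(\theta\in B)\right|\xrightarrow{P}0 .
$$

By (2.1), posterior quantile intervals in a prior-free formulation are asymptotically efficient confidence intervals.

## 3 Overview

This section is informal. The derivative of the log EL is exactly

$$
-\hat G'\hat\Omega^{-1}\sum_{i=1}^n m_\theta(X_i),\tag{3.1}
$$

where $\hat G$ and $\hat\Omega$ are computed with the EL weights (Newey and Smith 2004). Suppose that the score for $\theta$ equals the efficient score at every $P_{\theta,\eta}$, and not only at the true parameter. The derivative of the log integrated likelihood is then

$$
-\mathbb E_{\Pi_n}\!\left[G_Q'\Omega_Q^{-1}\mid\theta\right]\sum_{i=1}^n m_\theta(X_i),\qquad Q=P_{\theta,\eta}.\tag{3.2}
$$

The nuisance prior affects only the matrix that weights an unbiased estimating equation. This matrix depends on finitely many expectations of bounded functions. Weak consistency therefore suffices to make (3.1) and (3.2) agree to first order.

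Prescribing the score at every point is a differential equation for $\theta\mapsto P_{\theta,\eta}$. For $p=1$, it is an ordinary differential equation, and we show that its solutions exist on all of $\Theta$.

For $p\ge2$, following the efficient score around a closed loop in $\Theta$ generally does not lead back to the initial distribution. A submodel that contains the efficient score at every point must also contain the directions generated by such loops. We show that there are $r-l-1$ of them at generic points.

If a submodel misses the efficient score, there are nearby truths whose best approximation in the submodel has the wrong $\theta$. A prior with rapidly decreasing weights on a sequence of such submodels satisfies (2.3), but its posterior stays with each wrong value for a long time.

## 4 Least Favorable Formulation

Both constructions rest on the following result. It is stated for general moment functions $g_\omega$ so that it covers auxiliary parameters.

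**Proposition 4.1**

*Suppose that Assumption 2.1 holds. Consider a formulation, a prior, and $P\in\mathcal R$ satisfying (2.3). In a coordinate neighborhood of a point $\omega_0$, let $\omega\mapsto g_\omega$ be a $C^1$ vector of $L_\infty$ functions with $P_{\omega,\eta}g_\omega=0$ for all $\eta$. Suppose that*

*(i) $Pg_{\omega_0}=0$, $\Omega_g=P[g_{\omega_0}g_{\omega_0}']$ is nonsingular, and $G_g=P\nabla g_{\omega_0}$ has full column rank;*

*(ii) the components of $s_{\omega,\eta}$ are linear combinations of those of $g_\omega$ whenever $P_{\omega,\eta}$ is regular;*

*(iii) the posterior of $\omega$ is consistent at $\omega_0$.*

*Let $Z_n=\sqrt n\,\mathbb P_ng_{\omega_0}$. Then the posterior of $h=\sqrt n(\omega-\omega_0)$ is within $o_P(1)$ in total variation of the normal distribution with density proportional to*

$$
\exp\left\{-\tfrac12(Z_n+G_gh)'\Omega_g^{-1}(Z_n+G_gh)\right\}.\tag{4.1}
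$$

The proof shows that a localized posterior density nearly solves the differential equation of the normal density. Rosa (2026) uses the related idea of Stein's method for semiparametric BvM theorems. Here condition (ii) removes the bias term that would otherwise call for a contraction rate.

**Theorem 4.1**

*Suppose that Assumption 2.1 holds. A formulation with $\mathcal T=\Theta$ is prior-free if and only if $s_{\theta,\eta}=\dot\ell_Q$ whenever $Q=P_{\theta,\eta}$ is regular.*

Now let $p=1$ and $H=\mathcal D$. Fix any $\theta^\circ\in\Theta$. Let $P_{\theta^\circ,\eta}$ be the unique element of $\mathcal Q_{\theta^\circ}$ proportional to $\exp(\lambda'm_{\theta^\circ})\eta$ for some $\lambda$. For other values of $\theta$, define $P_{\theta,\eta}$ by

$$
\frac{\partial}{\partial\theta}\log p_{\theta,\eta}=-\left(P_{\theta,\eta}\nabla m_\theta\right)'\left(P_{\theta,\eta}[m_\theta m_\theta']\right)^{-1}m_\theta .\tag{4.2}
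$$

**Theorem 4.2**

*Suppose that Assumption 2.1 holds and $p=1$. For every $\eta\in\mathcal D$, equation (4.2), regarded as an equation in $L_\infty$, has a unique solution on all of $\Theta$. These solutions form a prior-free formulation with no auxiliary parameter.*

The construction does not depend on $P$, the sample, or $n$. It also has a finite-sample consequence. If $l=1$ and $m_\theta(x)$ is decreasing in $\theta$, then (4.2) is a nonnegative multiple of $m_\theta$. A root of $\mathbb P_nm_\theta$ therefore maximizes the integrated likelihood exactly, for every $\Pi_H$.

## 5 Auxiliary Parameters

Let $p$ be arbitrary. Let $\mathcal S\subset L_\infty$ be the linear span of the components of $m_\theta$, $\theta\in\Theta$, and let $r=\dim\mathcal S$. This section assumes $r<\infty$. If the components of $T$ form a basis of $\mathcal S$, then $m_\theta=B(\theta)T$ for an $l\times r$ matrix $B(\theta)$ of rank $l$.

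The moment restrictions depend on $Q$ only through the direction of $QT$. We make this direction part of the finite-dimensional parameter. Let $\mathcal C=\{c\,QT:c>0,\ Q\in\mathcal D\}$ and define

$$
\mathcal T=\{(\theta,u)\in\Theta\times\mathcal C:\|u\|=1,\ B(\theta)u=0\},\qquad H=\{\eta\in\mathcal D:\eta T\ne0\}.
$$

For $\omega=(\theta,u)$, let

$$
\frac{dP_{\omega,\eta}}{d\eta}=\exp\{t(u,\eta)'T\},\qquad t(u,\eta)=\arg\max_t\left\{t'u:\int e^{t'T}d\eta\le1\right\}.\tag{5.1}
$$

**Theorem 5.1**

*Suppose that Assumption 2.1 holds and $r<\infty$. Then (5.1) is well defined and gives a prior-free formulation with $r-l-1$ auxiliary parameters.*

Evaluating the likelihood requires one finite-dimensional convex program. If $\mathcal S$ contains the constants, (5.1) is the mean parametrization of an exponential family with carrier $\eta$ (Barndorff-Nielsen 1978). Otherwise, it uses one parameter fewer than that parametrization. In a linear instrumental variable model, the auxiliary parameter is the matrix of cross moments of instruments and regressors, up to scale.

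**Remark 5.1**

In both (4.2) and (5.1), condition (2.3) holds if $P=P_{\omega_0,\eta_0}$ for some $\eta_0$ in the KL support of $\Pi_H$. The proof is in the Appendix. In (5.1), one can take $\eta_0=P$. Hence known KL support results for Dirichlet process mixtures, logistic Gaussian processes, and Pólya trees with positive densities become BvM theorems. See Ghosal and van der Vaart (2017) for such results.

## 6 Impossibility Theorem

We give $\mathcal R$ the topology defined by $\|\log(dP/dQ)\|_\infty$. For a given formulation, call $Q\in\mathcal R$ *defective* if it has a representation $Q=P_{\omega,\eta}$ for which some component of $\dot\ell_Q$ lies outside the span of the components of $s_{\omega,\eta}$.

**Proposition 6.1**

*Suppose that Assumption 2.1 holds and defective distributions are dense in a nonempty open set $\mathcal U\subset\mathcal R$. Then every $P$ in a dense $G_\delta$ subset of $\mathcal U$ has the following property. For every $\pi$ and every sequence $\epsilon_n\downarrow0$, there are a countably supported $\Pi_H$ satisfying (2.3) and a subsequence $n_k$ such that*

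$$
\Pi_{n_k}\left(\|\theta-\theta(P)\|\le\epsilon_{n_k}\right)\xrightarrow{P}0 .\tag{6.1}
$$

With $\epsilon_n=n^{-1/4}$, the total variation distance from the BEL posterior tends to one along the subsequence. The proof combines the behavior of misspecified posteriors (Berk 1966) with a category argument in the spirit of Freedman (1965).

**Remark 6.1**

The proposition applies to the two standard projections, even when $p=1$.

The projection of Sueishi (2024) is $dP_{\theta,\eta}/d\eta=1/(1+\lambda'm_\theta)$. Take $m_\theta=x-\theta$ on a finite set of at least three points. The score is $(\lambda-\dot\lambda m_\theta)/(1+\lambda m_\theta)$, which is proportional to $m_\theta$ only if $\lambda=0$. Every $Q\in\mathcal Q_\theta$ is the projection of $(1+\lambda m_\theta)Q$ for small $\lambda\neq0$, so every $Q$ is defective. Thus, the restrictions on the nuisance space in his Theorem 6.1 cannot simply be dropped.

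The exponential tilting projection of Kitamura and Otsu (2011) has $j$th score $(\partial_j\lambda)'m_\theta+\lambda'(\partial_jm_\theta-Q\partial_jm_\theta)$, where $\partial_j=\partial/\partial\theta_j$. Every $\lambda$ occurs at every $Q$. By Theorem 4.1, this projection is prior-free only if the entries of $\nabla m_\theta$ are affine functions of $m_\theta$ at all regular points.

We next show that the defect cannot be avoided when $p\ge2$.

**Assumption 6.1**

*(i) The map $\theta\mapsto m_\theta\in L_\infty^l$ is real analytic.*

*(ii) For every $\theta$ and $q\ge2$, no nonzero homogeneous polynomial of degree $q$ in the components of $m_\theta$ equals, $\xi$-a.e., a polynomial of degree less than $q$ in the components of $m_\theta$ and their $\theta$-derivatives of all orders.*

Condition (ii) lets the higher moments of $m_\theta(X)$ vary while finitely many lower moments are held fixed. It is verified for standard models below.

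Some such condition is needed. Suppose that the population consists of two observed groups, each with its own scalar parameter and moment restriction. Applying (4.2) within each group gives a prior-free formulation, whatever the value of $r$. In that example, the product of the two moment functions is zero.

The set $\mathcal R$ is a Banach manifold, as explained in the Appendix. The components of $\dot\ell_Q$ define vector fields $V_1,\dots,V_p$ on it. Let $D_Q$ be the span at $Q$ of their iterated Lie brackets $[V_{i_1},[\cdots[V_{i_{k-1}},V_{i_k}]\cdots]]$, $k\ge2$. These are the directions generated by loops in Section 3.

**Lemma 6.1**

*Suppose that Assumptions 2.1 and 6.1 hold and $p\ge2$. For every integer $0\le d<r-l-1$, the set $\{Q:\dim D_Q>d\}$ is dense in $\mathcal R$.*

**Theorem 6.1**

*Suppose that Assumptions 2.1 and 6.1 hold and $p\ge2$. Every formulation with $d<r-l-1$ auxiliary parameters satisfies the conclusion of Proposition 6.1 with $\mathcal U=\mathcal R$. Consequently, $d^*=r-l-1$. If $r=\infty$, no formulation with finitely many auxiliary parameters is prior-free.*

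To illustrate, let $m_\theta=z\rho_\theta$, where $\rho_\theta=\alpha_\theta(x)y+\beta_\theta(x)$ and $\alpha_\theta\ne0$. The vectors $x$ and $z$ may share components and may each contain a constant. Let $\xi$ make the distinct nonconstant variables uniform on a bounded box, on which $\rho_\theta$ changes sign in $y$ for each $x$ and $\theta$. Then Assumption 2.1 (ii) holds.

A nonzero homogeneous polynomial of degree $q$ in $m_\theta$ has degree exactly $q$ in $y$. Every derivative of $m_\theta$ is affine in $y$. Hence Assumption 6.1 (ii) holds as well. Provided that $p\ge2$ and a regular distribution exists, counting the functions in $\mathcal S$ gives the following values.

| Model | $m_\theta$ | $d^*$ |
|---|---|---|
| Linear regression | $x(y-x'\theta)$ | $p(p+1)/2-1$ |
| Linear IV, with $k$ regressors among the instruments | $z(y-x'\theta)$ | $lp-k(k-1)/2-1$ |
| Exponential regression | $x(y-e^{x'\theta})$ | $\infty$ |
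| Euler equation, with $x$ positive and bounded away from zero | $z(\theta_1x^{-\theta_2}y-1)$ | $\infty$ |

In contrast, a minimum distance model $m_\theta=T(x)-\mu(\theta)$ has $r=l+1$, so $d^*=0$ for every $p$ by Theorem 5.1.

## 7 Conclusion

This study asked whether a moment restriction model can be written so that every KL prior leads to the BEL posterior. With bounded, smooth moment functions in a dominated model, this is possible at all regular distributions when the parameter is scalar. For a vector parameter and analytic, nondegenerate moment functions, it requires a continuous prior on exactly $r-l-1$ further parameters. With any smaller number, even the rate of convergence can be lost.

The impossibility theorem concerns guarantees over all KL priors, and the priors that establish it are discrete and adapted to the truth. It does not say that a particular familiar prior fails. Unbounded or nonsmooth moment functions, weak identification, and infinite-dimensional auxiliary parameters are not covered by our results.

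## A Appendix

Assumption 2.1 is maintained. The constant $C$ may change from line to line. The class $\{m_\theta\}$ is totally bounded in $L_\infty^l$, because it is a Lipschitz image of a bounded subset of $\mathbb R^p$.

**Verification of (2.1)** Theorem 5.1 of Sueishi (2024) assumes local continuous differentiability, local moment bounds, positive definiteness of the covariance matrix, and full rank of $G_P$. These are immediate here. It also assumes that, for each $\delta>0$, there is $\epsilon>0$ such that
$$\inf_{\|\theta-\theta_0\|>\delta}\{\Lambda_n(\theta)-\Lambda_n(\theta_0)\}\ge n\epsilon$$
with probability approaching one.

Let $M$ bound $\|m_\theta\|$ and take $\lambda=\mathbb P_nm_\theta/(2M^2)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\Lambda_n(\theta)\ge n\|\mathbb P_nm_\theta\|^2/(4M^2)$. The condition follows from regularity, the uniform law of large numbers, and $\Lambda_n(\theta_0)=O_P(1)$ (Owen 2001). □

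**Lemma A.1**

*For $P\in\mathcal R$ and $\delta>0$, there are a bounded vector $f$ and $c>0$ with the following property. If $Q\in\mathcal Q_\theta$ and $\|Qf-Pf\|<c$, then $Q$ is regular and $\|\theta-\theta(P)\|<\delta$.*

**Proof** Let $\theta_0=\theta(P)$, and let $\sigma$ be the smallest singular value of $G_P$. Decrease $\delta$ so that $\|\nabla m_\vartheta-\nabla m_{\theta_0}\|_\infty\le\sigma/4$ for $\|\vartheta-\theta_0\|<\delta$. Let $\rho>0$ be the infimum of $\|Pm_\vartheta\|$ outside this ball.

Let $f$ list $\nabla m_{\theta_0}$ and a finite $\rho/8$-net of $\{m_\vartheta\}$, and put $c=\min(\sigma,\rho)/4$. Outside the ball, $\|Qm_\vartheta\|\ge\rho/2$. Inside it, $\|Q\nabla m_\vartheta-G_P\|\le\sigma/2$, and hence $\|Qm_\vartheta-Qm_{\vartheta'}\|\ge\sigma\|\vartheta-\vartheta'\|/2$. Both claims follow. □

We use the theorem of Schwartz (1965) in the following form: under (2.3), for every bounded measurable $f$ and $c>0$,

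$$
\Pi_n(\|P_{\omega,\eta}f-Pf\|\ge c)\xrightarrow{P}0 .\tag{A.1}
$$

By Lemma A.1, the posterior of $\theta$ is then consistent.

**Lemma A.2**

*Let $I$ be a positive definite $k\times k$ matrix with smallest eigenvalue $\lambda$, and let $\varphi$ be the $N(0,I^{-1})$ density. Let $\psi$ be a compactly supported probability density with an integrable weak gradient. If $0\le\epsilon\le\lambda/2$, $b\ge0$, and*

$$
\rho:=\int\|\nabla\psi+Ih\,\psi\|\,dh\le\epsilon\int\|h\|\psi\,dh+b,
$$

*then $\int|\psi-\varphi|\le C(\epsilon+b)$, where $C$ depends only on $I$.*

**Proof** The field $w(h)=h/(1+\|h\|^2)^{1/2}$ satisfies $\|w\|\le1$, $\operatorname{div}w\le k$, and $w'Ih\ge\lambda(\|h\|-1)$. Integration by parts gives

$$
\lambda\int(\|h\|-1)\psi\le\int w'(\nabla\psi+Ih\,\psi)+\int\psi\operatorname{div}w\le\rho+k .
$$

Substituting this bound in the hypothesis yields $\rho\le2\epsilon(1+k/\lambda)+2b$.

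The Gaussian $L_1$ Poincaré inequality (Pisier 1986) states that $\int|F-\int F\varphi|\,\varphi\le C\int\|\nabla F\|\,\varphi$. For $F=\psi/\varphi$, it reads $\int|\psi-\varphi|\le C\rho$. □

**Proof of Proposition 4.1** Put $A=G_g'\Omega_g^{-1}$, $I=AG_g$, and $\Delta=-I^{-1}AZ_n$. The distribution (4.1) is $N(\Delta,I^{-1})$. Let $f$ list the entries of $g_{\omega_0}g_{\omega_0}'$ and $\nabla g_{\omega_0}$, together with a vector from Lemma A.1.

Fix a small $\epsilon>0$. Choose $\delta$ so that $\|\omega-\omega_0\|\le\delta$ implies

$$
|\pi(\omega)/\pi(\omega_0)-1|\le\epsilon,\qquad\|\nabla g_\omega-\nabla g_{\omega_0}\|_\infty\le\epsilon .
$$

Decrease $\delta$ so that, if also $\|P_{\omega,\eta}f-Pf\|\le\delta$, then $P_{\omega,\eta}$ is regular and

$$
A_{\omega,\eta}=(P_{\omega,\eta}\nabla g_\omega)'(P_{\omega,\eta}[g_\omega g_\omega'])^{-1}
$$

exists and satisfies $\|A_{\omega,\eta}-A\|\le\epsilon$. Let $\mathcal N$ be the set of such pairs $(\omega,\eta)$. Differentiating $P_{\omega,\eta}g_\omega=0$ and using (ii), we find $s_{\omega,\eta}=-A_{\omega,\eta}g_\omega$ on $\mathcal N$.

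Let $\chi(\omega,\eta)\in[0,1]$ be a smooth function of $(\omega-\omega_0,P_{\omega,\eta}f-Pf)$ that equals one near the origin and vanishes outside $\mathcal N$. The score is uniformly bounded on $\mathcal N$, so $\partial_\omega\chi$ is uniformly bounded. Define

$$
F_n(\omega)=\int\chi L_n\,d\Pi_H,\qquad L_n=\prod_ip_{\omega,\eta}(X_i).
$$

The marginal likelihood $M_n=\iint L_n\,d\pi\,d\Pi_H$ is a.s. finite and positive. Fubini's theorem therefore shows that $F_n$ has the integrable weak gradient

$$
\nabla F_n=\int\left(\partial_\omega\chi-n\chi A_{\omega,\eta}\mathbb P_ng_\omega\right)L_n\,d\Pi_H .\tag{A.2}
$$

By (iii) and (A.1), the posterior mean of $\chi$ tends to one. Hence the density proportional to $F_n$ is within $C\epsilon+o_P(1)$ of the posterior of $\omega$. Also $M_n/\int F_n=O_P(1)$, so the term $\partial_\omega\chi$ contributes $O_P(1)\int F_n$ to $\int\|\nabla F_n\|$.

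Let $\psi_n$ be the density of $\tilde h=\sqrt n(\omega-\omega_0)-\Delta$ when $\omega$ has density proportional to $F_n$. We have

$$
\sqrt n\,\mathbb P_ng_\omega=Z_n+\bar G_n(\omega)(\tilde h+\Delta),
$$

where $\bar G_n(\omega)$ is the average of $\mathbb P_n\nabla g$ on the segment from $\omega_0$ to $\omega$. With probability approaching one, $\|\bar G_n(\omega)-G_g\|\le2\epsilon$ throughout the ball. On this event,

$$
\left\|\sqrt n\,A_{\omega,\eta}\mathbb P_ng_\omega-I\tilde h\right\|\le C\epsilon(\|\tilde h\|+\|Z_n\|)\quad\text{on }\mathcal N,
$$

where $C$ does not depend on $\epsilon$. Dividing (A.2) by $\sqrt n\int F_n$ now gives

$$
\int\|\nabla\psi_n+I\tilde h\,\psi_n\|\le C\epsilon\int\|\tilde h\|\psi_n+C\epsilon\|Z_n\|+O_P(n^{-1/2}).
$$

By Lemma A.2, the posterior is within $C\epsilon(1+\|Z_n\|)+o_P(1)$ of (4.1). Since $Z_n=O_P(1)$ and $\epsilon$ is arbitrary, the result follows. □

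**Proof of Theorem 4.1** For sufficiency, apply Proposition 4.1 with $g=m$. The limit (4.1) is the limit in (2.1).

For necessity, let $P=P_{\theta_0,\eta}$ be regular and let $\Pi_H$ be the point mass at $\eta$. Then (2.3) holds. The submodel is differentiable in quadratic mean with nonsingular information $J$, and Definition 2.1 (iii) supplies uniformly consistent tests. Under these conditions, Theorem 10.1 of van der Vaart (1998) shows that the posterior of $\sqrt n(\theta-\theta_0)$ approaches, in total variation, a normal distribution with covariance $J^{-1}$.

Equivalence with (2.1) forces $J=I_P$. By (2.2), the covariance matrix of $s_{\theta_0,\eta}-\dot\ell_P$ is $J-I_P$. Both scores have mean zero, so they are equal. □

**Proof of Theorem 4.2** By Assumption 2.1 (ii), $\lambda\mapsto\int\exp(\lambda'm_{\theta^\circ})d\eta$ is strictly convex and coercive. Hence $Q^\circ=P_{\theta^\circ,\eta}$ exists and is unique.

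Write $v_\theta=\log(dP_{\theta,\eta}/d\eta)$. Equation (4.2) becomes

$$
\dot v_\theta=a_\theta'm_\theta,\qquad a_\theta=-\left(\int m_\theta m_\theta'e^{v_\theta}d\eta\right)^{-1}\int\nabla m_\theta\,e^{v_\theta}d\eta .
$$

Its right-hand side is continuous and locally Lipschitz in $v\in L_\infty$, so there is a unique maximal solution. Along it, the derivative of $\int m_\theta e^{v_\theta}d\eta$ vanishes by the definition of $a_\theta$. This integral stays at zero, and consequently $\int e^{v_\theta}d\eta$ stays at one. Thus $P_{\theta,\eta}\in\mathcal Q_\theta$.

To exclude explosion, let $\Theta_1\subset\Theta$ be a compact interval containing $\theta^\circ$, and put $b_\theta=\int_{\theta^\circ}^\theta a_s\,ds$. Integration by parts gives

$$
v_\theta-v_{\theta^\circ}=b_\theta'm_\theta-\int_{\theta^\circ}^\theta b_s'\nabla m_s\,ds .\tag{A.3}
$$

The function $(e,\theta)\mapsto Q^\circ[(e'm_\theta)_+]$ is continuous and positive on the compact set $\{\|e\|=1\}\times\Theta_1$. Since $m$ is bounded, there is $c>0$ with $Q^\circ(e'm_\theta>c)\ge c$ on this set. Integrating the exponential of (A.3) against $Q^\circ$ gives

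$$
1\ge c\exp\left\{c\|b_\theta\|-C\left|\int_{\theta^\circ}^\theta\|b_s\|\,ds\right|\right\}.
$$

Gronwall's inequality bounds $b_\theta$ on the part of $\Theta_1$ where the solution exists. By (A.3), $v_\theta$ is bounded there, and hence so is $a_\theta$. The solution is therefore Lipschitz and can be continued past any endpoint in $\Theta_1$. Thus it exists on $\Theta$.

Given $Q\in\mathcal Q_\theta$, solve the same equation from $(\theta,Q)$ back to $\theta^\circ$, and call the result $\eta$. Uniqueness gives $P_{\theta,\eta}=Q$, which is Definition 2.1 (i). Condition (ii) of that definition holds by construction.

The implicit function theorem and continuous dependence on parameters show that $(\theta,\eta)\mapsto v_\theta\in L_\infty$ is continuous. This gives jointly measurable densities. Theorem 4.1 completes the proof. □

**Proof of Theorem 5.1** The cone $\mathcal C$ is open, because $t\mapsto\int Te^{t'T}dQ$ has a nonsingular derivative at zero. At a point of $\mathcal T$, the rows of $B(\theta)$ and $u'$ are linearly independent. Thus $\mathcal T$ is a $C^1$ manifold of dimension $p+r-l-1$.

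Let $M(t)=\int e^{t'T}d\eta$, which is strictly convex. The set $\{t:t'u\ge0,\ M(t)\le1\}$ is closed and convex, and it contains zero. If it were unbounded, it would contain a ray with direction $e\ne0$. Then $e'T\le0$ a.e. and $e'u\ge0$. Since $u\in\mathcal C$, this would give $e'T=0$ a.e., a contradiction. Hence the maximum in (5.1) is attained, and the constraint binds.

The gradient of $M$ does not vanish on $\{M=1\}$. Otherwise, $t=0$ would minimize $M$, contrary to $\eta T\neq0$. A maximizer therefore satisfies

$$
\nabla M(t)=\kappa u,\qquad M(t)=1,\qquad\kappa>0 .\tag{A.4}
$$

Conversely, strict convexity shows that a solution of (A.4) is the unique maximizer. The Jacobian of (A.4) in $(t,\kappa)$ is nonsingular, because $\nabla^2M$ is positive definite and $u\ne0$. So $t(u,\eta)$ is $C^1$ in $u$ and jointly continuous.

By (A.4), $P_{\omega,\eta}$ is a probability measure with $P_{\omega,\eta}T=\kappa u$, and hence it belongs to $\mathcal Q_\theta$. Its scores are elements of $\mathcal S$ with mean zero.

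Let $P$ be regular and $\theta_0=\theta(P)$. Then $PT\ne0$, since $G_P\ne0$. With $u_0=PT/\|PT\|$ and $\omega_0=(\theta_0,u_0)$, we have $P_{\omega_0,P}=P$. Lemma A.1 and the identity $u=P_{\omega,\eta}T/\|P_{\omega,\eta}T\|$ give the separation in Definition 2.1 (iii), uniformly in $\eta$. With (A.1), they also give posterior consistency for $\omega$.

Put $w=u_0'T$, so that $Pw>0$. Choose a vector $U$ of $r-l-1$ functions such that $(m_{\theta_0},U,w)$ is a basis of $\mathcal S$. Then $(m_\theta,U,w)$ is a basis for $\theta$ near $\theta_0$. The ratio $\tau=P_{\omega,\eta}U/P_{\omega,\eta}w$ depends only on $u$, and $(\theta,\tau)$ are local coordinates on $\mathcal T$. Define

$$
g_\omega=\begin{pmatrix}m_\theta\\U-\tau w\end{pmatrix},\qquad\text{so that}\qquad G_g=\begin{pmatrix}G_P&0\\0&-(Pw)\,\mathrm{Id}\end{pmatrix}.
$$

The $r-1$ components of $g_\omega$ form a basis of the elements of $\mathcal S$ with mean zero under $P_{\omega,\eta}$. Hence they span the scores. The information at $P$ is $G_g'\Omega_g^{-1}G_g$, which is nonsingular. This completes the verification of Definition 2.1 and of the conditions of Proposition 4.1.

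Finally, integrate (4.1) over the $\tau$-block of $h$. The block form of $G_g$ leaves a density in the $\theta$-block $h_1$ proportional to

$$
\exp\left\{-\tfrac12(\sqrt n\,\mathbb P_nm_{\theta_0}+G_Ph_1)'\Omega_P^{-1}(\sqrt n\,\mathbb P_nm_{\theta_0}+G_Ph_1)\right\}.
$$

This is the limit in (2.1). □

**Proof of Remark 5.1** In both formulations, $P_{\omega,\eta}=e^{v}\eta$, where $v\in L_\infty$ is continuous in $(\omega,\eta)$. Let $v_0$ be its value at $(\omega_0,\eta_0)$. Since $x\log(x/y)-x+y\ge0$,

$$
K(P,P_{\omega,\eta})\le e^{\|v_0\|_\infty}\left\{K(\eta_0,\eta)+\|\eta-\eta_0\|_1\right\}+\|v-v_0\|_\infty .
$$

By Pinsker's inequality, the right-hand side tends to zero as $\omega\to\omega_0$ and $K(\eta_0,\eta)\to0$. □

For the remaining proofs, we describe $\mathcal R$ near a point $P_*$. By Lemma A.1, it can be identified with an open subset of

$$
\left\{(\theta,v)\in\Theta\times L_\infty:\ P_*e^v=1,\ P_*[m_\theta e^v]=0\right\}.
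$$

The constraints have a surjective derivative in $v$, because $1$ and the components of $m_\theta$ are linearly independent. Thus $\mathcal R$ is a $C^1$ Banach manifold and a Baire space. It is smooth under Assumption 6.1 (i). Its tangent vectors at $Q$ are the pairs $(b,y)\in\mathbb R^p\times L_\infty$ with

$$
Qy=0,\qquad G_Qb+Q[m_\theta y]=0 .\tag{A.5}
$$

In particular, $y$ determines $b$ through $I_Qb=Q[\dot\ell_Qy]$. The field $V_j$ is $(e_j,\dot\ell_{Q,j})$, where $e_j$ is the $j$th unit vector.

**Lemma A.3**

*Let $Q=P_{\omega_1,\eta}$ be a representation that makes $Q$ defective. Every neighborhood of $Q$ contains a nonempty open set $O$ with the following property. For some $\delta>0$, every $P\in O$, and every $\pi$, the posterior based on $\pi\times\delta_\eta$ gives probability $o_P(1)$ to $\{\|\theta-\theta(P)\|\le\delta\}$.*

**Proof** Write $s=s_{\omega_1,\eta}$ and $J=Q[ss']$. For some $j$, the residual $y$ of the $L_2(Q)$ projection of $\dot\ell_{Q,j}$ on $s$ is nonzero. It belongs to a tangent vector $(b,y)$. We have $b\ne0$, because $Q[\dot\ell_{Q,j}y]=Q[y^2]>0$. Let $P_t$ be a $C^1$ curve in $\mathcal R$ with $P_0=Q$ and velocity $(b,y)$.

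Put $x=\omega-\omega_1$ and $w=\log(dP_{\omega,\eta}/dP_t)$. Then $w=x's-ty+o(|t|+\|x\|)$ in $L_\infty$. Since $K(P_t,P_{\omega,\eta})=P_t[e^w-1-w]$ and $Q[sy]=0$,

$$
K(P_t,P_{\omega,\eta})=\tfrac12t^2Q[y^2]+\tfrac12x'Jx+o(t^2+\|x\|^2).\tag{A.6}
$$

Let $\mathcal N$ be a compact coordinate ball around $\omega_1$. For $t>0$, put $\delta=t\|b\|/8$ and

$$
\mathcal N_t=\{\omega\in\mathcal N:\|\theta(\omega)-\theta(P_t)\|\le2\delta\}.
$$

For small $t$, points of $\mathcal N_t$ satisfy $\|\theta(\omega)-\theta(\omega_1)\|\ge t\|b\|/2$, and hence $\|x\|\ge t/C$. By (A.6), we can fix $\mathcal N$ so small that, for all small $t>0$, the following holds at $P=P_t$:

$$
\inf_{\omega\in\mathcal N_t}K(P,P_{\omega,\eta})>K(P,Q).\tag{A.7}
$$

Definition 2.1 (iii) gives $f$ and $c>0$ such that $\|P_{\omega,\eta}f-Qf\|\ge c$ outside $\mathcal N$. By Hoeffding's inequality, the event $E_n=\{\|\mathbb P_nf-Qf\|\le c/2\}$ has probability at most $Ce^{-nc_1}$ under each of these distributions, for some $c_1>0$.

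Fix $t$ so small that $P=P_t$ also satisfies $\|Pf-Qf\|<c/4$ and $K(P,Q)<c_1$. By compactness of $\mathcal N_t$, these inequalities and (A.7) persist in a neighborhood $O$ of $P_t$. Shrink $O$ so that $\|\theta(P)-\theta(P_t)\|<\delta$ on it.

Now let $P\in O$ and $\mathrm{LR}_n(\omega)=\prod_i(dP_{\omega,\eta}/dP)(X_i)$. Since $P^n(E_n)\to1$, Fubini's theorem and Markov's inequality give

$$
\int_{\mathcal N^c}\mathrm{LR}_n\,d\pi=O_P(e^{-nc_1}).
$$

On $\mathcal N$, the uniform law of large numbers gives $n^{-1}\log\mathrm{LR}_n(\omega)\to-K(P,P_{\omega,\eta})$. By (A.7), the integral over $\mathcal N_t\cup\mathcal N^c$ is therefore $O_P(e^{-n\{K(P,Q)+\gamma\}})$ for some $\gamma>0$. The integral over a small ball around $\omega_1$ exceeds $e^{-n\{K(P,Q)+\gamma/2\}}$ with probability approaching one. The event in the lemma is contained in $\mathcal N_t\cup\mathcal N^c$, so its posterior probability tends to zero. □

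**Proof of Proposition 6.1** Let $O_k$ be the union of all sets $O\subset\mathcal U$ given by Lemma A.3 that lie within distance $1/k$ of their defective point. Each $O_k$ is open and dense in $\mathcal U$. By Baire's theorem, $\bigcap_kO_k$ is a dense $G_\delta$ set.

Fix $P$ in this set. For each $k$, we obtain $\eta_k$ and $\delta_k$ as in Lemma A.3, with $K(P,P_{\omega,\eta_k})\le1/k$ for some $\omega$. By continuity in $\omega$, every prior $\Pi_H=\sum_kw_k\delta_{\eta_k}$ with positive weights satisfies (2.3).

Let $\Pi_n^{(j)}$ be the posterior given $\eta_j$, and define

$$
M_{n,j}=\int\prod_i\frac{dP_{\omega,\eta_j}}{dP}(X_i)\,d\pi(\omega),\qquad B_n=\{\|\theta-\theta(P)\|\le\epsilon_n\}.
$$

Under $P$, each $M_{n,j}$ is a.s. positive and has mean one. For every $k$,

$$
\Pi_n(B_n)\le\sum_{j\le k}\Pi_n^{(j)}(B_n)+\frac{\sum_{j>k}w_jM_{n,j}}{w_1M_{n,1}}.\tag{A.8}
$$

The first term does not involve the weights. By Lemma A.3, there are increasing $n_k$ such that, at $n=n_k$, it exceeds $1/k$ with probability at most $1/k$.

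Choose $c_k>0$ with $\Pr(M_{n_k,1}<c_k)\le1/k$. For $j\ge2$, set $w_j/w_1=2^{-j}\min_{k<j}(c_k/k^2)$, and normalize. Then $\sum_{j>k}w_j\le w_1c_k/k^2$. By Markov's inequality, the second term of (A.8) at $n=n_k$ exceeds $1/k$ with probability at most $2/k$. This proves (6.1). □

**Proof of Lemma 6.1** We omit the subscripts $\theta$ and $Q$. Let $a=-\Omega^{-1}G$, with columns $a_j$, so that $V_j=(e_j,a_j'm)$. For a function $f$ and an $l\times p$ matrix $c$ with columns $c_j$, define

$$
Nf=f-Q[fm']\Omega^{-1}m,\qquad R_{ij}(c)=c_j'\partial_im-c_i'\partial_jm .
$$

All brackets have a zero $\theta$-component. We identify such a tangent field with its function component $Y$. By (A.5), $NY=Y$.

The bracket of two fields is the derivative of the second along the first, minus the derivative of the first along the second. Applying $N$ removes all linear combinations of $m$. Therefore,

$$
[V_i,V_j]=NR_{ij}(a).\tag{A.9}
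$$

Likewise, if such a field is a finite sum $Y=\sum_\alpha c_\alpha'\partial^\alpha m$ over multi-indices, with smooth coefficients, then

$$
[V_i,Y]=N\Big\{\sum_{\alpha\ne0}(V_ic_\alpha)'\partial^\alpha m+\sum_\alpha c_\alpha'\partial_i\partial^\alpha m\Big\}.\tag{A.10}
$$

*Step 1: The highest moments in a bracket.* A moment of degree $q$ is $Qf$, where $f$ is a product of $q$ components of $m$ and its derivatives. For $q\ge2$, say that a function on $\mathcal R$ has level $q$ if it is a polynomial in $1/\det\Omega$ and moments of degree at most $q$. A field $\sum c_\alpha'\partial^\alpha m$ has level $q$ if its coefficients do.

The matrix $a$ has level two, and $N$ preserves the level. The identity

$$
V_i(Qf)=Q[\partial_if]+Q[(a_i'm)f]\tag{A.11}
$$

shows that $V_i$ raises the level by at most one. Thus every iterated bracket has a finite level.

Fix $i\ne j$, and set $Y_2=[V_i,V_j]$ and $Y_{q+1}=[V_1,Y_q]$. We claim that, for $q\ge3$,

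$$
Y_q=NR_{ij}\left(-\Omega^{-1}Q[(a_1'm)^{q-2}mm']\,a\right)+\text{a field of level }q-1 .\tag{A.12}
$$

Indeed, $V_1a=-\Omega^{-1}(V_1\Omega)a-\Omega^{-1}V_1G$. By (A.11), its only moments of degree three come from the term $Q[(a_1'm)mm']$ in $V_1\Omega$. With (A.9) and (A.10), this proves the case $q=3$.

In passing from $q$ to $q+1$, a moment of degree $q+1$ arises only when the last term of (A.11) is applied to a moment of degree $q$. This inserts one more factor $a_1'm$ in the displayed expectation. The claim follows by induction.

*Step 2: Varying these moments.* Suppose that $\dim D\le d$ on a nonempty open set. Take a point of this set where $\dim D$ is largest, and brackets that form a basis there. They remain a basis of $D$ on a neighborhood $\mathcal U$. Every smooth section of $D$ on $\mathcal U$ is a smooth linear combination of them. Hence its bracket with any $V_i$ is again a section of $D$.

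Choose $q\ge3$ so that the basis fields have level $q-1$. Fix $Q\in\mathcal U$ and $z\in\mathbb R^l$. The basis fields, $\Omega$, $G$, $N\nabla m$, and the remainder in (A.12) involve finitely many products of degree less than $q$. Let $F$ be the span of these products, the constant, and the components of $m$.

By Assumption 6.1 (ii), the monomials of degree $q$ in $m$ are linearly independent modulo $F$. Consequently, there is a bounded $f$, orthogonal to $F$ in $L_2(Q)$, such that $Q[fm^{\otimes q}]=z^{\otimes q}$.

For small $\epsilon$, the distribution $(1+\epsilon f)Q$ lies in $\mathcal U$ and has the same $\theta$ and the same space $D$ as $Q$. By (A.12), the values of $Y_q$ at these two distributions differ by

$$
\epsilon(a_1'z)^{q-2}NR_{ij}(\Omega^{-1}zz'\Omega^{-1}G).
$$

This difference belongs to $D$. Regularity gives $a_1\ne0$, so the matrices $\Omega^{-1}zz'\Omega^{-1}$ with $a_1'z\ne0$ span all symmetric matrices. We conclude that

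$$
NR_{ij}(\Sigma G)\text{ is a section of }D\text{ on }\mathcal U\text{ for every constant symmetric matrix }\Sigma .\tag{A.13}
$$

*Step 3: Counting directions.* Fix a point of $\mathcal U$. Let $W_k$ be the span of the components of $\partial^\alpha m$, $|\alpha|\le k$, at that point. Then $\dim W_0=l$.

Bracket the fields (A.13) repeatedly with the $V_i$ and use (A.10). For every $|\beta|=k-1$, this shows that $D\cap W_k$ contains an element congruent modulo $W_{k-1}$ to

$$
(\Sigma G)_j'\partial^\beta\partial_im-(\Sigma G)_i'\partial^\beta\partial_jm .\tag{A.14}
$$

The family (A.14) is unchanged when $m$ is multiplied by a constant invertible matrix. We may thus assume that the columns of $G$ at the chosen point are $e_1,\dots,e_p$.

Write $m^s$ for the $s$th component of $m$. Take $\Sigma=e_je_j'$, $\Sigma=e_se_j'+e_je_s'$ with $s\ne i,j$, and $\Sigma=e_ie_j'+e_je_i'$. Since $p\ge2$, these choices yield all of

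$$
\partial^\beta\partial_im^s\quad(s\ne i),\qquad\partial^\beta(\partial_im^i-\partial_jm^j)\quad(i\ne j).\tag{A.15}
$$

For $k=1$, these functions and $\partial_1m^1$ span $W_1/W_0$. For $k\ge2$, they span $W_k/W_{k-1}$ by themselves. Indeed, the only derivatives missing from the first family are the $\partial_i^km^i$, and for $j\ne i$,

$$
\partial_i^km^i=\partial_i^{k-1}(\partial_im^i-\partial_jm^j)+\partial_i^{k-2}\partial_j(\partial_im^j).
$$

Adding dimensions gives $d\ge\dim W_k-l-1$ for every $k$.

It follows that $W=\bigcup_kW_k$ has dimension at most $d+l+1$. A continuous linear functional on $L_\infty$ that annihilates $W$ annihilates every Taylor coefficient of $\vartheta\mapsto m_\vartheta$. By analyticity and connectedness of $\Theta$, it annihilates every $m_\vartheta$. Hence $\mathcal S\subset W$ and $r\le d+l+1$, contrary to the choice of $d$. □

**Proof of Theorem 6.1** Let $\dim D_Q>d$, and write $Q=P_{\omega_0,\eta}$. By Definition 2.1 and Lemma A.1, every sufficiently small neighborhood of $\omega_0$ is mapped by $\omega\mapsto P_{\omega,\eta}$ onto an embedded $C^1$ submanifold $L\subset\mathcal R$ of dimension $p+d$.

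Suppose that $L$ has no defective point. A tangent vector is determined by its function component, so all $V_j$ are tangent to $L$.

If two smooth fields $X$ and $Y$ are tangent to $L$, so is their bracket. To see this, note that Peano's theorem gives integral curves inside $L$. By uniqueness, these agree with the flows $\Phi^X$ and $\Phi^Y$ in $\mathcal R$. Thus, for $x\in L$ and small $t$, the point

$$
\Phi^Y_{-t}\Phi^X_{-t}\Phi^Y_t\Phi^X_t(x)=x+t^2[X,Y](x)+o(t^2)
$$

lies in $L$, and $[X,Y](x)$ is tangent to $L$.

The tangent space of $L$ at $Q$ therefore contains $V_1,\dots,V_p$ and $D_Q$. The former have independent $\theta$-components, while those of the latter are zero. This gives $p+d\ge p+\dim D_Q$, a contradiction.

Hence every neighborhood of $Q$ contains a defective point. By Lemma 6.1, defective points are dense in $\mathcal R$, and Proposition 6.1 applies. Taking $\epsilon_n=n^{-1/4}$ and using (2.1) shows that the formulation is not prior-free. Theorem 5.1 gives the matching upper bound when $r<\infty$. □
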